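# Optimal Rates for Solving Games from Estimated Regrets: An Analysis of Multiscale Regret-Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression counterfactual regret minimization solves a game while seeing its cumulative regrets only through a function approximator. With estimation error $\epsilon$, the approximate $(\Phi,f)$-regret-matching theorem of D'Orazio, Morrill, Wright and Bowling gives an equilibrium error of order $\sqrt{(1+\epsilon)/T}$ after $T$ rounds. We show that the same feedback supports faster convergence, even when the errors are adversarial and bounded only in mean square. An uncoupled blocked algorithm raises the exponent from $1/2$ to $2/3$ for the average of its iterates. A multiscale algorithm raises it to $1$, which squares the earlier bound up to logarithmic factors. Both exponents hold for every finite set of action transformations in multiplayer games, and for exploitability in zero-sum extensive-form games. In zero-sum matrix games, we prove that the first rate is optimal for averaged iterates up to a constant, and that the second is optimal among all algorithms up to a factor $O(\log^2T)$.

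## 1 Introduction

**Counterfactual regret minimization (CFR)** [2] approximates a Nash equilibrium by accumulating regrets at every information state of a game. When this table is too large, a regressor can stand in for it. Waugh et al. [3] introduced this idea as **regression CFR (RCFR)**, and Deep CFR [4] implements it with neural networks.

D'Orazio et al. [1] gave a general analysis, building on the **$(\Phi,f)$-regret-matching** framework of Greenwald et al. [5]. Their theorem covers many link functions $f$ and regret objectives $\Phi$, and it yields exploitability bounds for an algorithm called **$f$-RCFR**. The bounds in this line of work all scale with the square root of the error in the average regret.

With exact feedback, optimistic learners converge at rate $1/T$ in self-play [6, 7], even in general-sum games [8]. The robust versions of these results that we know of do not remove the square root above. Treating estimation error as prediction error in optimistic Lagrangian hedging [9] leaves a regret term of order $\epsilon\sqrt T$. The bounds of Tsuchiya et al. [10] are linear in the summed corruption of the per-round utilities, which can be of order $\epsilon T$ here. Esposito et al. [11] obtain optimal fast rates under delays, but there every observation eventually arrives exactly.

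We give two algorithms that see only estimates of the cumulative regrets, together with lower bounds. The table shows the results for zero-sum games with $A$ actions per player and payoffs in $[-1,1]$. It assumes $\epsilon\ge1$ and that $z=\epsilon\ln A/T$ is below a small constant.

| Exploitability of | Bound from [1] | Our upper bound | Our lower bound |
|---|---|---|---|
| the average of all iterates | $O(z^{1/2})$ | $O(z^{2/3})$ | $\Omega(z^{2/3})$ |
| a freely chosen output | $O(z^{1/2})$ | $O(z\log^2T)$ | $\Omega(z)$ |

The logarithmic dependence on $A$ matters. One could get rate $1/T$ by measuring the payoff matrix one column at a time, but the bound would then be linear in $A$.

Our results concern self-play, which is how [1] uses its theorem to solve games. That theorem also holds against arbitrary rewards, where regret of order $\sqrt T$ is unavoidable even without approximation. Like [3], we measure error on the regrets, whereas [1] measures it on the link outputs. Our comparisons convert the latter using the Lipschitz constant of the link.

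Section 2 presents the two algorithms and their $\Phi$-regret bounds. Section 3 applies them to extensive-form games, and Section 4 gives the lower bounds.

## 2 Repeated Games

### 2.1 Background

#### 2.1.1 Regret

There are $n$ players, and player $i$ chooses a strategy from a polytope $X_i$. A **profile** is a point $x\in X=\prod_iX_i$. Throughout, $\|\cdot\|$ is the maximum norm. A **regret map** is a function $\rho:X\to\mathbb R^N$ that is affine in each $x_i$ separately and satisfies $\|\rho(x)\|\le2U$. For a finite list $P$ of profiles, $\rho(P)$ denotes the mean of $\rho$ over $P$.

The basic example is a finite game with $X_i=\Delta(A_i)$ and rewards $r_i$ in $[-U,U]$. Player $i$ has a finite set $\Phi_i$ of **action transformations** $\phi:A_i\to\Delta(A_i)$. Writing $[\phi]$ for the linear extension of $\phi$, the **$\Phi$-regret** is
$$\rho_{i,\phi}(x)=r_i([\phi](x_i),x_{-i})-r_i(x).$$
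The largest coordinate of $\rho(P)$ is the equilibrium error of the uniform mixture of $P$. External transformations give coarse correlated equilibria, and internal transformations give correlated equilibria.

On round $t=1,\dots,T$, the learner selects a profile $x_t$. It then receives an estimate $\tilde R_t$ of the cumulative regret $R_t=\sum_{k\le t}\rho(x_k)$. It has no other access to $\rho$. The errors $\epsilon_t=\|\tilde R_t-R_t\|$ may be biased and chosen adaptively, subject only to
$$\sum_{t=1}^T\epsilon_t^2\le T\epsilon^2.\tag{1}$$
The learner knows $U$, $T\ge2$ and $\epsilon>0$. We write $\Lambda=\log_2T$.

#### 2.1.2 Distance Between Profiles

Define
$$d_i(x_i,x_i')=\min\{c\ge0:\ x_i-x_i'=c(p-q)\text{ for some }p,q\in X_i\},$$
and let $d(x,x')=\sum_id_i(x_i,x'_i)$. Convexity of the $X_i$ makes $d$ a metric. On a simplex, $d_i$ is the total variation distance, and $p,q$ are the normalized positive and negative parts of $x_i-x'_i$.

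Changing one player's strategy at a time gives
$$\rho(x)-\rho(x')=\sum_{i=1}^nd_i(x_i,x'_i)\,\big(\rho(p^i)-\rho(q^i)\big),\tag{2}$$
where the profiles $p^i,q^i$ differ only for player $i$ and do not depend on $\rho$. In particular, $\|\rho(x)-\rho(x')\|\le4U\,d(x,x')$.

### 2.2 Approximate Regret-Matching

A **Gordon triple** $\langle G,g,\gamma\rangle$ satisfies $G(\theta+y)\le G(\theta)+g(\theta)\cdot y+\gamma(y)$ for all $\theta,y$. The main theorem of [1] states that regret-matching with link $g$, run on estimates, guarantees in expectation
$$G(R_T)\le G(0)+T\sup\gamma(\rho)+2U\sum_{t=1}^T\|g(R_{t-1})-g(\tilde R_{t-1})\|_1.$$
Suppose that $G$ is convex, $g=\nabla G$ and $\gamma=\frac12\|\cdot\|^2$. Then $g$ is $1$-Lipschitz from the maximum norm to the $1$-norm. At **temperature** $\tau$, the theorem and (1) give
$$G(R_T/\tau)\le G(0)+\frac{2UT(U+\epsilon)}{\tau^2}.\tag{3}$$
Keeping the potential bounded by (3) takes $\tau$ of order $\sqrt{UT(U+\epsilon)}$, and the resulting regret bound is proportional to $\tau$. We will keep the potential bounded at much lower temperatures.

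**Definition 1 (stable link).** Let $G:\mathbb R^N\to\mathbb R$ be convex and differentiable, with $g=\nabla G$ and
$$D(\theta',\theta)=G(\theta')-G(\theta)-g(\theta)\cdot(\theta'-\theta).$$
Let $\sigma:\mathbb R^N\to X$ and $K,\Gamma\ge1$. The pair $(G,\sigma)$ is **$(K,\Gamma)$-stable** if:

- **(S1)** $g(\theta)\cdot\rho(\sigma(\theta))\le0$ for all $\theta$.
- **(S2)** $K^{-2}d(\sigma(\theta),\sigma(\theta'))^2\le D(\theta',\theta)\le\frac12\|\theta'-\theta\|^2$ for all $\theta,\theta'$.
- **(S3)** $G(y)\ge G(0)-\Gamma$ whenever $y=c\rho(P)$ for a list $P$, with $c\ge0$ and $\|y\|\le T$.

Condition (S1) is the Blackwell condition, and the upper bound in (S2) is the Gordon triple condition. The remaining requirements restrict the link but not the game: Sections 2.3 and 3.3 construct stable links for every finite game and every $\Phi$.

#### 2.2.1 Blocked Regret-Matching

Fix an integer $b\ge1$, and set $\tau=16UKb$ and $\theta_1=0$. In block $k$, play $\sigma(\theta_k)$ for $2b$ rounds. Let $M_k$ and $M'_k$ be the means of the estimates received in the first and second halves of the block. Set
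$$\theta_{k+1}=\frac1\tau\Big(M_k'+\frac{5b-1}{2b}\,(M_k'-M_k)\Big).$$
This extrapolates the cumulative regret to the end of the next block. For all our links, each player can compute its update from its own estimates.

**Theorem 1.** *Given a $(K,\Gamma)$-stable link, blocked regret-matching guarantees*
$$G(R_T/\tau)\le G(0)+\frac1{16}+\frac{592\,UKT\epsilon^2}{\tau^3}.$$
*In particular, for a suitable $b$, the list $P=(x_1,\dots,x_T)$ of all iterates satisfies*
$$G\big(T\rho(P)/\tau\big)\le G(0)+\Gamma\qquad\text{with}\qquad\tau\le16UK+11\big(UKT\epsilon^2/\Gamma\big)^{1/3}.$$

**Proofs not given in the text appear in Appendix B.**

The proof applies the usual cancellation for optimistic learners [6, 7] to blocks. The squared error is then charged once per block, which produces the third power of $\tau$.

#### 2.2.2 Multiscale Regret-Matching

To go further, we let the learner spend rounds on measurements. A **request** is a vector of the form
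$$v=\sum_{k=1}^Mc_k\big(\rho(p_k)-\rho(q_k)\big),$$
where $c_k>0$ and each pair $p_k,q_k$ differs for one player only. Its **mass** is $c=\sum_kc_k$. We also allow $v=c\rho(p)$, with mass $c$ and $M=0$.

**Lemma 1.** *For any $\nu>0$, a request can be answered in at most $10(c^2/\nu)^{1/3}+2M+5$ rounds by a vector $\mathrm{Measure}[v]$ such that*
$$\|\mathrm{Measure}[v]-v\|^2\le\nu\sum_t\epsilon_t^2,$$
*where the sum is over the rounds used.*

By (2), the difference between the regrets of two nearby profiles is a request of small mass, so it is cheap to measure. After one initial measurement, our algorithm requests only differences.

Assume $T\ge14n\Lambda$, and let $J$ be the largest integer with $2^J\le T/(14n\Lambda)$. Set
$$\tau=K\Lambda(450nU+7000\Lambda\epsilon),\qquad\alpha=\frac1{2\Lambda},\qquad\nu=\frac{\alpha\Gamma}{7T\epsilon^2},\qquad\eta_j=\frac T\tau\,\big(2(1-\alpha)\big)^{j-J}.$$
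The following procedure returns a list of $2^j$ profiles. Its argument $m$ is an estimate of $\rho(\sigma(\theta))$, and its requests are expanded using (2).

> **Solve$(j,\theta,m)$**
>
> If $j=0$, set $\theta'=\theta+\eta_0m$ and return the list $(\sigma(\theta'))$. Otherwise:
>
> 1. $P_0\leftarrow\mathrm{Solve}(j-1,\theta,m)$.
> 2. $y_0\leftarrow\mathrm{Measure}\big[\eta_{j-1}\big(\rho(P_0)-\rho(\sigma(\theta))\big)\big]$.
> 3. $\theta'\leftarrow\theta+(1-\alpha)(\eta_{j-1}m+y_0)$.
> 4. $y_1\leftarrow\mathrm{Measure}\big[\eta_{j-1}\big(\rho(\sigma(\theta'))-\rho(\sigma(\theta))\big)\big]$.
> 5. $P_1\leftarrow\mathrm{Solve}(j-1,\theta',m+y_1/\eta_{j-1})$.
> 6. Return the concatenation of $P_0$ and $P_1$.

**Multiscale regret-matching** sets $m=\mathrm{Measure}[\eta_J\rho(\sigma(0))]/\eta_J$ and outputs $P=\mathrm{Solve}(J,0,m)$.

**Theorem 2.** *Given a $(K,\Gamma)$-stable link and $T\ge14n\Lambda$, multiscale regret-matching stops within $T$ rounds, and its output satisfies*
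$$G\big(T\rho(P)/\tau\big)\le G(0)+\Gamma\qquad\text{with}\qquad\tau=K\Lambda(450nU+7000\Lambda\epsilon).$$

For fixed $\epsilon$, the temperature has dropped from order $\sqrt T$ in (3) to order $\log^2T$. The damping by $1-\alpha$ costs at most a factor of two over all levels. In return, it creates a negative term at every time scale. These terms bound the total movement of the profiles, which in turn bounds the cost of all measurements. The algorithm coordinates the players, and its guarantee is for the output list, which differs from the sequence of profiles played.

Several ingredients have precedents. Level zero is an extragradient step [12]. The damping resembles nested Lookahead [13]. Errors proportional to the distance from a reference point are central to the variance reduction of Carmon et al. [14]. Mixing many coarse measurements with a few fine ones is the principle of multilevel Monte Carlo [15], and dyadic partial sums are familiar from private counting [16].

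### 2.3 Bounds for Specific Link Functions

Let $A=\max_i|A_i|$. In both corollaries, $(P,\tau)$ is the list and temperature from either Theorem 1 or Theorem 2.

#### 2.3.1 Reciprocal

Let $f(z)=1$ for $z\ge0$ and $f(z)=1/(1-z)$ for $z<0$. Player $i$ plays a fixed point of the Markov chain
$$\sum_{\phi\in\Phi_i}f(\theta_{i,\phi})[\phi]\Big/\sum_{\phi\in\Phi_i}f(\theta_{i,\phi}).$$
Since $f>0$, the closed communicating classes of this chain do not depend on $\theta$. We fix one class and use the stationary distribution supported on it.

**Corollary 1 ($\Phi$-regret).** *For any finite sets $\Phi_i$, with $N=\sum_i|\Phi_i|$, this link is stable with $K=A\sqrt{8nN}$ and $\Gamma=\ln(1+T)$. Moreover,*
$$\max_{i,\phi}\rho_{i,\phi}(P)\le2N\Gamma\tau/T.$$

Thus, in a fixed game, every player's average $\Phi$-regret under blocked regret-matching is $\tilde O(1/T+(\epsilon/T)^{2/3})$. The multiscale algorithm attains equilibrium error $\tilde O((1+\epsilon)/T)$. Here $\tilde O$ hides powers of $\log T$. The stability proof follows the use of logarithmic barriers and the Markov chain tree theorem by Anagnostides et al. [17].

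#### 2.3.2 Exponential with a Polynomial Tail

For external regret, the dependence on $A$ can be made logarithmic. Let $\kappa=\max\{1,\ln A\}$. Let $f(z)=e^z$ for $z\ge0$ and $f(z)=(1-z/\kappa)^{-\kappa-1}$ for $z<0$. Player $i$ plays $a$ with probability proportional to $f(\theta_{i,a})$. Soleymani and Piliouras [8] use a tail of this form with exact feedback.

**Corollary 2 (external regret).** *Suppose that $X_i=\Delta(A_i)$, that $\rho$ has coordinates $\rho_{i,a}$ for $a\in A_i$, and that $\sum_ax_i(a)\rho_{i,a}(x)=0$ for all $i$ and $x$. Then this link is stable with $K=8n$ and $\Gamma=\kappa(1+\ln(1+T))$. Moreover,*
$$\max_{i,a}\rho_{i,a}(P)\le3n\Gamma\tau/T.$$

## 3 Extensive-Form Games

### 3.1 Background

Consider a two-player **zero-sum extensive-form game** with perfect recall and rewards in $[-U,U]$. Player $i$ has information states $\mathcal S_i$, each with at most $A\ge2$ actions, and $\mathcal S=\mathcal S_1\cup\mathcal S_2$.

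A **sequence** is a state-action pair $(s,a)$ or the empty sequence $\emptyset$. The **parent** of $s$ is the same player's last sequence before $s$. Let $X_i$ be the polytope of **sequence-form strategies**. These are the nonnegative vectors with $x_i(\emptyset)=1$ and $\sum_ax_i(s,a)=x_i(\mathrm{parent}(s))$. The vertices form the set $\Pi_i$ of reduced pure strategies. Put
$$H=\max\Big\{1,\ \tfrac12\ln\big(|\Pi_1||\Pi_2|\big)\Big\}=O(|\mathcal S|\ln A).$$
The **exploitability** of a profile is
$$\mathrm{expl}(x)=\tfrac12\sum_i\max_{\pi\in\Pi_i}r_i(\pi,x_{-i})\ge0.$$
We use the regret map $\rho_{i,\pi}(x)=r_i(\pi,x_{-i})-r_i(x)$.

### 3.2 Counterfactual Regrets

The **counterfactual value** $v^x(s,a)$ is the expected reward of taking $a$ at $s$ and then following $x$, weighted by the probability that chance and the opponent play to $s$. Let $v^x(s)$ be its mean under the policy at $s$. The **counterfactual regret** is $\rho^x(s,a)=v^x(s,a)-v^x(s)$.

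An RCFR regressor supplies estimates $\tilde R_t(s,a)$ of $R_t(s,a)=\sum_{k\le t}\rho^{x_k}(s,a)$. By Fact 3 in Appendix A, these provide the feedback of Section 2 through
$$\tilde R_{t,i,\pi}=\sum_{s\in\mathcal S_i,\,a}\pi(s,a)\tilde R_t(s,a),\qquad\epsilon_t\le\max_i\sum_{s\in\mathcal S_i}\max_a|\tilde R_t(s,a)-R_t(s,a)|.$$

### 3.3 Exploitability Bounds

We use the exponential link on pure strategies. Let
$$G(\theta)=\tfrac12\sum_i\ln\sum_{\pi\in\Pi_i}e^{\theta_{i,\pi}},$$
and let $\sigma_i(\theta)$ be the mean of $\pi$ under the distribution $w_i(\pi)\propto e^{\theta_{i,\pi}}$. This is the link of kernelized multiplicative weights and of dilated entropy [18, 19].

**Corollary 3 (exponential).** *Under (1), the average of the iterates of blocked regret-matching has exploitability at most*
$$\frac{46\,HU}T+25\,U^{1/3}\Big(\frac{H\epsilon}T\Big)^{2/3}.$$
*If $T\ge28\Lambda$, the average of the list output by multiscale regret-matching has exploitability*
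$$O\Big(\frac{H\,(U\log T+\epsilon\log^2T)}T\Big).$$

*Proof.* Condition (S1) holds with equality, because $r_i$ is linear in $x_i$. Fact 1 gives the upper bound in (S2).

The map from $w_i$ to its mean is linear, so $d_i$ is at most the total variation distance between $w_i$ and $w'_i$. Fact 1 therefore gives $D(\theta',\theta)\ge d_1^2+d_2^2\ge d^2/2$, and we may take $K=\sqrt2$.

Let $\bar x$ be the average of a list $P$. Since $r_1+r_2=0$, for $c\ge0$ we have
$$G(c\rho(P))\ge\frac c2\sum_i\max_\pi\rho_{i,\pi}(P)=c\,\mathrm{expl}(\bar x)\ge0.$$
As $G(0)\le H$, condition (S3) holds with $\Gamma=H$. Either theorem now gives $\mathrm{expl}(\bar x)\le2H\tau/T$. Substituting the two temperatures finishes the proof. ∎

To compare with $f$-RCFR, suppose every cumulative counterfactual regret is estimated within $\delta$. At its best temperature, the exponential-link corollary of [1] gives exploitability $O(U\beta)$, where
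$$\beta=|\mathcal S|\sqrt{(1+\delta/U)\ln A\,/\,T}.$$
Here we may take $\epsilon=|\mathcal S|\delta$. Whenever $\beta\le1$, Corollary 3 improves $O(U\beta)$ to
$$O(U\beta^{4/3})\qquad\text{and}\qquad O(U\beta^2\log^2T),$$
with no additional dependence on the size of the game. Appendix B.8 removes the multiscale algorithm's need to know $\epsilon$, at a polylogarithmic cost.

Neither algorithm enumerates pure strategies. Every $\theta$ and $m$ is a linear combination of past estimates, so with a linear regressor it is a single weight vector. The link and the decomposition (2) take time linear in the number of sequences (Fact 4 and Appendix B.6).

Unlike the policy of $f$-RCFR, this link uses a backward pass over the player's information states. A link that acts on each state separately also works. Treat each information state as a player, and take the counterfactual regrets as the regret map. Perfect recall makes this map affine in each local policy, so Corollary 2 applies with $n=|\mathcal S|$. Fact 3 then gives the same exponents $2/3$ and $1$, up to logarithms, with a larger polynomial dependence on $|\mathcal S|$.

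## 4 Lower Bounds

The next result applies to every learner, including randomized learners that control both players.

**Theorem 3.** *Fix an integer $h\ge1$ and a learner. For each statement below, there is a zero-sum matrix game with $2^{h+2}$ actions per player and rewards in $[-U,U]$, and an estimator that always satisfies (1), for which the statement holds.*

*(a) If $T\epsilon^2\ge400hU^2$, the average of the $T$ iterates has expected exploitability at least*
$$\min\Big\{\frac{3U}4,\ \frac{U^{1/3}}{20}\Big(\frac{h\epsilon}T\Big)^{2/3}\Big\}.$$

*(b) If $T\ge h$, the profile that the learner outputs after $T$ rounds has expected exploitability at least*
$$\min\Big\{\frac{3U}4,\ \frac{h\epsilon}{54\,T}\Big\}.$$

These games have $H\le3h$, and exploitability never exceeds $U$. Under the condition in (a), the term $HU/T$ in Corollary 3 is at most a constant times the second term. Blocked regret-matching is therefore minimax optimal for averaged iterates up to a universal constant, jointly in $T$, $\epsilon$, $U$ and $H$. By (b), multiscale regret-matching is minimax optimal up to $O(\log^2T)$ whenever $\epsilon\ge U/\Lambda$.

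We do not claim that the $U/T$ term is optimal as $\epsilon\to0$. With exact matrix-vector products, matrix games can be solved faster [20].

## 5 Conclusions

The square root in existing bounds for solving games from estimated regrets can be removed. Under a mean-square error bound, the optimal exponent is $2/3$ for the average of the iterates and $1$ for a freely chosen output. If $\epsilon=\delta T$, as when average regrets are estimated within $\delta$, the error term improves from $\sqrt\delta$ to $\delta^{2/3}$ and $\delta\log^2T$, respectively.

Two questions remain. The estimator in Theorem 3(a) concentrates its errors on early rounds, so averaged iterates may do better when every $\epsilon_t$ is at most $\epsilon$. We have also not tested the algorithms experimentally, and it remains to be seen how well practical regressors fit the regrets produced by measurement rounds.

## References

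[1] R. D'Orazio, D. Morrill, J. R. Wright, M. Bowling. Alternative function approximation parameterizations for solving games: An analysis of $f$-regression counterfactual regret minimization. AAMAS 2020. arXiv:1912.02967.

[2] M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. NeurIPS 2007.

[3] K. Waugh, D. Morrill, J. A. Bagnell, M. Bowling. Solving games with functional regret estimation. AAAI 2015.

[4] N. Brown, A. Lerer, S. Gross, T. Sandholm. Deep counterfactual regret minimization. ICML 2019.

[5] A. Greenwald, Z. Li, C. Marks. Bounds for regret-matching algorithms. ISAIM 2006.

[6] A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS 2013.

[7] V. Syrgkanis, A. Agarwal, H. Luo, R. E. Schapire. Fast convergence of regularized learning in games. NeurIPS 2015.

[8] A. Soleymani, G. Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976.

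[9] R. D'Orazio, R. Huang. Optimistic and adaptive Lagrangian hedging. arXiv:2101.09603.

[10] T. Tsuchiya, S. Ito, H. Luo. Corrupted learning dynamics in games. arXiv:2412.07120.

[11] E. Esposito, A. Jacobsen, H. Qiu, A. Ryabchenko, M. Zhang. Optimal learning in games with arbitrary delays: Best-of-both-worlds for self-play and adversarial opponents. arXiv:2611.07773.

[12] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. Ekonomika i Matematicheskie Metody, 1976.

[13] T. Chavdarova, M. Pagliardini, S. U. Stich, F. Fleuret, M. Jaggi. Taming GANs with Lookahead-Minmax. ICLR 2021.

[14] Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. NeurIPS 2019.

[15] M. B. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.

[16] C. Dwork, M. Naor, T. Pitassi, G. N. Rothblum. Differential privacy under continual observation. STOC 2010.

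[17] I. Anagnostides, G. Farina, C. Kroer, C.-W. Lee, H. Luo, T. Sandholm. Uncoupled learning dynamics with $O(\log T)$ swap regret in multiplayer games. NeurIPS 2022.

[18] G. Farina, C.-W. Lee, H. Luo, C. Kroer. Kernelized multiplicative weights for 0/1-polyhedral games. ICML 2022.

[19] Z. Fan, C. Kroer, G. Farina. On the optimality of dilated entropy and lower bounds for online learning in extensive-form games. NeurIPS 2024.

[20] I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.

[21] V. Anantharam, P. Tsoucas. A proof of the Markov chain tree theorem. Statistics & Probability Letters, 1989.

## A Existing Results

**Fact 1 (smoothness of log-sum-exp and Pinsker's inequality).** Let $L(u)=\ln\sum_ae^{u_a}$, and let $w,w'$ be the softmax distributions of $u,u'$. Then
$$\tfrac12\|w-w'\|_1^2\le\mathrm{KL}(w\,\|\,w')=L(u')-L(u)-w\cdot(u'-u)\le\tfrac12\|u'-u\|^2.$$

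**Fact 2 (Markov chain tree theorem [21]).** In a finite irreducible chain, the stationary probability of $a$ is proportional to the total weight of the spanning trees directed toward $a$. The weight of a tree is the product of its transition probabilities.

**Fact 3 (regret decomposition, as in [2]).** For every $\pi\in\Pi_i$,
$$r_i(\pi,x_{-i})-r_i(x)=\sum_{s\in\mathcal S_i,\,a}\pi(s,a)\rho^x(s,a).$$

To check this, write $v^x(s,a)=u(s,a)+\sum_{s':\,\mathrm{parent}(s')=(s,a)}v^x(s')$. Here $u(s,a)$ collects the terminal histories at which $(s,a)$ is player $i$'s last sequence. The right side telescopes to $\sum\pi(s,a)u(s,a)-\sum_{s:\,\mathrm{parent}(s)=\emptyset}v^x(s)$, which equals the left side.

**Fact 4 (softmax over pure strategies [18, 19]).** Suppose that $\theta_{i,\pi}=\sum_{s,a}\pi(s,a)\theta(s,a)$. The softmax distribution on $\Pi_i$ is generated by the policy that plays $a$ at $s$ with probability proportional to $e^{Q(s,a)}$, where
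$$Q(s,a)=\theta(s,a)+\sum_{s':\,\mathrm{parent}(s')=(s,a)}\ln\sum_{a'}e^{Q(s',a')}.$$

## B Proofs

Expanding the definition of $D$ gives, for all $\theta,\theta',y$,
$$G(\theta+y)-G(\theta)=g(\theta')\cdot y+D(\theta+y,\theta')-D(\theta,\theta').\tag{4}$$

### B.1 Proof of Theorem 1

Let
$$y_k=\frac{2b}\tau\rho(\sigma(\theta_k))=\frac{\rho(\sigma(\theta_k))}{8UK},\qquad S_k=y_1+\dots+y_k.$$
Within a block, $R_t$ is affine in $t$. The two half-block means correspond to offsets $(b+1)/2$ and $(3b+1)/2$, and the update extrapolates them to offset $4b$. Hence
$$\theta_{k+1}=S_k+y_k+\xi_{k+1},$$
where $\xi_{k+1}$ is the contribution of the estimation errors.

The coefficients of $M_k$ and $M'_k$ are at most $5/(2\tau)$ and $7/(2\tau)$ in absolute value. By Cauchy–Schwarz, $\|\xi_{k+1}\|^2\le\frac{18.5}{b\tau^2}\sum_{t\in\text{block }k}\epsilon_t^2$. Summing over the blocks completed by round $T$ gives
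$$\sum_k\|\xi_{k+1}\|^2\le296\,UKT\epsilon^2/\tau^3.$$

Put $D_k^+=D(S_k,\theta_k)$ and $D_k^-=D(S_{k-1},\theta_k)$. By (4) and (S1),
$$G(S_k)-G(S_{k-1})\le D_k^+-D_k^-.$$
For $k\ge2$, use (2), the triangle inequality through $\sigma(S_{k-1})$, and (S2) to get
$$\|y_k-y_{k-1}\|\le\frac{d(\sigma(\theta_k),\sigma(\theta_{k-1}))}{2K}\le\tfrac12\Big(\sqrt{D_k^-}+\sqrt{D_{k-1}^+}\Big).$$
Therefore
$$D_k^+\le\tfrac12\|y_k-y_{k-1}-\xi_k\|^2\le\tfrac12(D_k^-+D_{k-1}^+)+\|\xi_k\|^2.$$
Also $D_1^+\le\frac12\|y_1\|^2\le\frac1{32}$. Summing and rearranging gives, for every block $k$ that starts by round $T$,
$$G(S_k)-G(0)\le\sum_{l\le k}(D_l^+-D_l^-)\le\frac1{16}+\frac{592\,UKT\epsilon^2}{\tau^3}.$$
If round $T$ lies in block $k$, then $R_T/\tau$ lies on the segment from $S_{k-1}$ to $S_k$. Convexity gives the first claim.

For the second claim, take the least $b\ge1$ with $\tau^3\ge1184\,UKT\epsilon^2/\Gamma$. The excess over $G(0)$ is then at most $\frac1{16}+\frac\Gamma2\le\Gamma$. ∎

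### B.2 Proof of Lemma 1

We first describe a basic experiment. Take two lists $P^+,P^-$ of profiles, an integer $\ell\ge1$, and any fixed profile $x^0$. A *window* consists of $\ell$ rounds of $x^0$. Play a window, then $P^+$, then a window, then $P^-$, then a third window. Let $W_1,W_2,W_3$ be the means of the estimates over the three windows.

With exact estimates,
$$W_2-W_1=\ell\rho(x^0)+\sum_{x\in P^+}\rho(x),\qquad W_3-W_2=\ell\rho(x^0)+\sum_{x\in P^-}\rho(x).$$
In general, Cauchy–Schwarz therefore gives
$$\Big\|2W_2-W_1-W_3-\sum_{x\in P^+}\rho(x)+\sum_{x\in P^-}\rho(x)\Big\|^2\le\frac6\ell\sum_{t\in\text{windows}}\epsilon_t^2.\tag{5}$$

Now consider a request. If $c=0$, return zero. Otherwise set
$$\ell=\big\lceil(6c^2/\nu)^{1/3}\big\rceil,\qquad n_k=\lceil\ell c_k/c\rceil,\qquad p'_k=q_k+\frac{\ell c_k}{c\,n_k}(p_k-q_k).$$
Each $p_k'$ is a profile. Because $p_k$ and $q_k$ differ for only one player,
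$$n_k\big(\rho(p'_k)-\rho(q_k)\big)=\frac\ell c\,c_k\big(\rho(p_k)-\rho(q_k)\big).$$
Let $P^+$ contain $n_k$ copies of each $p'_k$, and let $P^-$ contain $n_k$ copies of each $q_k$. For a request $c\rho(p)$, let $P^+$ be $\ell$ copies of $p$ and let $P^-$ be empty.

Return $\frac c\ell(2W_2-W_1-W_3)$. By (5), its squared error is at most $6c^2\ell^{-3}\sum\epsilon_t^2\le\nu\sum\epsilon_t^2$. Each list has length at most $\ell+M$, so the number of rounds is at most $5\ell+2M\le10(c^2/\nu)^{1/3}+2M+5$. ∎

### B.3 Proof of Theorem 2

The following inequality describes one level of the recursion.

**Lemma 2.** *Let $\theta'=\theta+(1-\alpha)V_0+\zeta$. Put $\Delta_0=G(\theta+V_0)-G(\theta)$ and $\Delta_1=G(\theta'+V_1)-G(\theta')$. Then*
$$G\big(\theta+(1-\alpha)(V_0+V_1)\big)-G(\theta)\le(1-\alpha)(\Delta_0+\Delta_1)-\alpha D(\theta,\theta')+\frac{\|\zeta\|^2}{2\alpha}.$$

*Proof.* The first argument of $G$ equals $(1-\alpha)(\theta'+V_1)+\alpha(\theta'-\zeta/\alpha)$. By convexity and the upper bound in (S2), the value of $G$ there is at most
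$$G(\theta')-g(\theta')\cdot\zeta+(1-\alpha)\Delta_1+\frac{\|\zeta\|^2}{2\alpha}.$$
By the definition of $D$,
$$G(\theta')-g(\theta')\cdot\zeta=G(\theta)-D(\theta,\theta')+(1-\alpha)\,g(\theta')\cdot V_0.$$
Finally, (4) gives $g(\theta')\cdot V_0\le\Delta_0+D(\theta,\theta')$. Combining the three relations proves the lemma. ∎

**Setup.** For the analysis, let the algorithm run to completion, and supply exact estimates after round $T$. We will show that it never passes round $T$.

The assumption $T\ge14n\Lambda$ and the definitions imply
$$\alpha\le\tfrac19,\qquad J+1\le\Lambda,\qquad(1-\alpha)^J\ge\tfrac12,\qquad\eta_0\le\frac{56n\Lambda}\tau\le\frac1{8UK}.$$

The calls to Solve form a complete binary tree. A node $I$ has level $j(I)$, step $\eta_I=\eta_{j(I)}$, arguments $\theta_I$ and $m_I$, intermediate point $\theta'_I$, and output $P_I$. Its children are $I0$ and $I1$. Define
$$\begin{aligned}
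\Delta_I&=G(\theta_I+\eta_I\rho(P_I))-G(\theta_I),& D_I&=D(\theta_I,\theta_I'),\\
v_I&=\eta_I\|m_I-\rho(\sigma(\theta_I))\|,& d_I&=d(\sigma(\theta_I),\sigma(\theta'_I)).
\end{aligned}$$
For a family of numbers indexed by the nodes, $|\cdot|_2$ denotes its Euclidean norm.

Assign the initial request to the root. Assign the requests in steps 2 and 4 of node $I$ to $I0$ and $I1$, respectively. Each node then owns exactly one request. Let $z_I$ be the norm of the error in its answer. Different requests use different rounds, so Lemma 1 and (1) give
$$|z|_2^2\le\nu T\epsilon^2=\alpha\Gamma/7.\tag{6}$$

**Step 1: propagation of errors.** At the root, $v_I=z_I$. For a child $I'$ of $I$, the updates give
$$v_{I'}\le\frac{v_I}{2(1-\alpha)}+z_{I'}.$$
Each node has at most two children, and $\sqrt2/(2(1-\alpha))\le4/5$. Hence $|v|_2\le\frac45|v|_2+|z|_2$, so $|v|_2\le5|z|_2$.

Put $s_I=v_I/2+z_{I0}$ at internal nodes and $s_I=v_I/2$ at leaves. Then $|s|_2\le\frac72|z|_2$, and (6) gives
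$$|s|_2^2\le2\alpha\Gamma.\tag{7}$$

**Step 2: the potential.** At an internal node of level $j$, let $V_0=\eta_{j-1}\rho(P_{I0})$ and $V_1=\eta_{j-1}\rho(P_{I1})$. Then $\eta_j\rho(P_I)=(1-\alpha)(V_0+V_1)$. Step 3 of Solve gives $\theta'_I=\theta_I+(1-\alpha)V_0+\zeta$ with $\|\zeta\|\le s_I$. By Lemma 2,
$$\Delta_I\le(1-\alpha)(\Delta_{I0}+\Delta_{I1})-\alpha D_I+\frac{s_I^2}{2\alpha}.$$
At a leaf, (4), (S1), (S2) and (2) give
$$\begin{aligned}
\Delta_I&\le\tfrac12\eta_0^2\|\rho(\sigma(\theta_I'))-m_I\|^2-D_I\\
&\le(4U\eta_0d_I)^2+v_I^2-D_I\\
&\le v_I^2-\tfrac34D_I\ \le\ -\alpha D_I+\frac{s_I^2}{2\alpha}.
\end{aligned}$$
Unrolling the recursion gives node $I$ the weight $(1-\alpha)^{J-j(I)}\in[\frac12,1]$. With (7),
$$\Delta_{\mathrm{root}}\le\Gamma-\frac\alpha2\sum_ID_I.$$
Since $\eta_J=T/\tau$, this proves the stated bound on $G$.

Also $\|\eta_J\rho(P)\|\le T$, so (S3) gives $\Delta_{\mathrm{root}}\ge-\Gamma$. Therefore
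$$|d|_2^2\le K^2\sum_ID_I\le4K^2\Gamma/\alpha.\tag{8}$$

**Step 3: the number of rounds.** Let $a_I$ be the mean of $d(x,\sigma(\theta_I))$ over $x\in P_I$. At a leaf, $a_I=d_I$. At an internal node, $a_I\le\frac12(a_{I0}+a_{I1})+d_I$. Hence $|a|_2\le|a|_2/\sqrt2+|d|_2$, which gives $|a|_2^2\le12|d|_2^2$.

By (2), the request owned by $I$ has at most $n2^{j(I)}$ terms and has mass $\eta_Ih_I$, where
$$h_{\mathrm{root}}=1,\qquad h_{I0}=a_{I0},\qquad h_{I1}=d_I.$$
From (8) and the definition of the steps,
$$|h|_2^2\le1+13|d|_2^2\le\frac{53K^2\Gamma}\alpha,\qquad\sum_I\eta_I\le2(J+1)\eta_J\le\frac{\eta_J}\alpha.$$

The terms $2M+5$ in Lemma 1 sum to at most $7n(J+1)2^J\le T/2$. By Hölder's inequality, the remaining terms sum to
$$\frac{10}{\nu^{1/3}}\sum_I(\eta_Ih_I)^{2/3}\le10\left(\frac{(\sum_I\eta_I)^2\,|h|_2^2}{\nu}\right)^{1/3}\le10\left(\frac{371\,TK^2\epsilon^2\eta_J^2}{\alpha^4}\right)^{1/3}.$$
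We have $\alpha^{-4}=16\Lambda^4$ and $\eta_J\le T/(7000K\Lambda^2\epsilon)$. The last expression is thus at most $10T(5936/7000^2)^{1/3}<T/2$. The algorithm uses at most $T$ rounds. ∎

### B.4 Proof of Corollary 1

For $\kappa\ge1$, define $\chi(z)=z$ for $z\ge0$ and $\chi(z)=-\kappa\ln(1-z/\kappa)$ for $z<0$. This function is convex and increasing, with $0<\chi'\le1$. Away from zero, $\chi''\le(\chi')^2$.

Let $D_\chi$ be its Bregman divergence. For $\lambda=\chi'(z)$ and $\lambda'=\chi'(z')$, we claim that
$$\tfrac12\xi^2\le D_\chi(z',z)\le\tfrac12(z'-z)^2,\qquad\text{where }\xi=\frac{|\lambda-\lambda'|}{\max\{\lambda,\lambda'\}}.\tag{9}$$
The upper bound holds because $\chi'$ is $1$-Lipschitz. For the lower bound, $D_\chi(z',z)$ is the integral of $|\chi'-\lambda|$ over the interval between $z$ and $z'$. The integrand goes from $0$ to $|\lambda-\lambda'|$ and has Lipschitz constant at most $\max\{\lambda,\lambda'\}^2$. The region beneath it therefore contains a triangle of area $\xi^2/2$.

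Take $\kappa=1$ and $G(\theta)=\frac1N\sum_{i,\phi}\chi(\theta_{i,\phi})$, so that $\chi'=f$. The fixed point satisfies $\sum_\phi f(\theta_{i,\phi})([\phi](x_i)-x_i)=0$, which gives (S1). The upper bound in (S2) follows from (9).

For the lower bound, let $\xi_i$ be the largest value of $\xi$ among player $i$'s coordinates. By (9), $D(\theta',\theta)\ge\frac1{2N}\sum_i\xi_i^2$. Each weight $f(\theta_{i,\phi})$ changes by a factor between $1-\xi_i$ and $(1-\xi_i)^{-1}$.

By Fact 2, the stationary probabilities are proportional to polynomials in these weights, with nonnegative coefficients and degree less than $A$. Hence
$$\sigma_i(\theta')(a)\ge(1-\xi_i)^{2A}\sigma_i(\theta)(a)\ge(1-2A\xi_i)\,\sigma_i(\theta)(a).$$
It follows that $d_i\le2A\xi_i$, and so $d^2\le8A^2nN\,D(\theta',\theta)$.

If $\|y\|\le T$, every $\chi(y_{i,\phi})$ is at least $-\Gamma$. Since $G(0)=0$, this gives (S3). It also shows that $G(y)\le\Gamma$ implies $\chi(y_{i,\phi})\le2N\Gamma$, and hence $y_{i,\phi}\le2N\Gamma$. Apply this to $y=T\rho(P)/\tau$. ∎

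### B.5 Proof of Corollary 2

Use $\chi$ with $\kappa=\max\{1,\ln A\}$, and set
$$G_i(\theta)=\ln\sum_ae^{\chi(\theta_{i,a})},\qquad G=\frac1{2n}\sum_iG_i.$$
Fix a player $i$. Let $w$ be the softmax distribution of $(\chi(\theta_{i,a}))_a$, and let $\lambda_a=\chi'(\theta_{i,a})$ and $Z=\sum_aw_a\lambda_a$. Primes on $w$, $\lambda$ and $Z$ denote the same quantities at $\theta'$.

The gradient of $G_i$ is $(w_a\lambda_a)_a=Z\sigma_i(\theta)$, which gives (S1). The divergence of $G_i$ is
$$D_i=\mathrm{KL}(w\,\|\,w')+\sum_aw_aD_\chi(\theta'_{i,a},\theta_{i,a}).$$
By Fact 1 and (9), $0\le D_i\le\|\theta'-\theta\|^2$. So $G$ is convex and satisfies the upper bound in (S2).

Since $\ln\lambda_a=\min\{0,\chi(\theta_{i,a})/\kappa\}$, we have $\lambda_a\ge w_a^{1/\kappa}\max_b\lambda_b$. Consequently,
$$\frac Z{\max_b\lambda_b}\ge\sum_aw_a^{1+1/\kappa}\ge A^{-1/\kappa}\ge\frac1e.$$
The same holds for $Z'$. Thus every $\lambda_a$ and $\lambda'_a$ is at most $e\max\{Z,Z'\}$.

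Normalizing two nonnegative vectors gives distributions whose total variation distance is at most the $1$-norm distance of the vectors divided by the larger mass. With $\xi_a$ as in (9), we obtain
$$d_i\le\frac{\sum_a|w_a\lambda_a-w'_a\lambda'_a|}{\max\{Z,Z'\}}\le e\Big(\sum_aw_a\xi_a+\|w-w'\|_1\Big)\le2e\sqrt{D_i}.$$
The last step uses Jensen's inequality, (9) and Fact 1. Hence $d^2\le8e^2n^2D\le64n^2D$.

If $\|y\|\le T$, then $G_i(y)\ge-\kappa\ln(1+T)$, while $G_i(0)\le\kappa$. So $G_i(y)-G_i(0)\ge-\Gamma$ for every player, which gives (S3). If also $G(y)\le G(0)+\Gamma$, then
$$\chi(y_{i,a})\le G_i(y)\le G_i(0)+2n\Gamma+(n-1)\Gamma\le3n\Gamma.$$
Apply this to $y=T\rho(P)/\tau$. ∎

### B.6 Distances Between Sequence-Form Strategies

Let $\delta=x_i-x_i'\ne0$. Working upward through the sequences $\varsigma$, compute
$$u(\varsigma)=\max\Big\{0,\ \delta(\varsigma),\ \max_{s:\,\mathrm{parent}(s)=\varsigma}\sum_au(s,a)\Big\},$$
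and set $c=u(\emptyset)>0$. Let $p$ be the sequence form of the policy proportional to $u(s,\cdot)$, chosen arbitrarily where this vector vanishes.

Downward induction gives $cp\ge u\ge\delta$. So $q=p-\delta/c$ is nonnegative and satisfies the sequence-form constraints, and $\delta=c(p-q)$.

Conversely, suppose $\delta=c'(p'-q')$ with $c'\ge0$ and $p',q'\in X_i$. Upward induction gives $c'p'\ge u$, and hence $c'\ge c$. Therefore $c=d_i(x_i,x'_i)$. ∎

### B.7 Proof of Theorem 3

**The game.** Let $C_0$ be a common set of $2^{h+2}$ actions. For $k=0,\dots,h+1$, let $C_{k+1}$ be a uniformly random half of $C_k$. Write $C_{h+2}=\{a^*\}$ and $L(a)=\max\{k:a\in C_k\}$. For a scale $0<u\le U$, set
$$r_1(a,b)=u\,\mathrm{sign}(L(a)-L(b)).$$
Deviating to $a^*$ shows that
$$\mathrm{expl}(x)\ge u\,\mu(x),\qquad\text{where }\mu(x)=1-\tfrac12\big(x_1(a^*)+x_2(a^*)\big)\in[0,1].$$
Let *game $k$* be obtained by replacing $L$ with $\min\{L,k\}$. It depends only on $C_0,\dots,C_k$. It differs from the true game only when both actions lie in $C_k$, and then by at most $u$.

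**The estimator.** Fix an integer $W\ge1$, and let $T_0=\min\{T,hW\}$. For $k=0,\dots,h-1$, phase $k$ consists of rounds $kW+1,\dots,(k+1)W$. During phase $k$, the estimator reports the cumulative external regrets that the entire history would have in game $k$. After round $T_0$ it is exact.

For a round $t$ in phase $k$,
$$\epsilon_t\le u\sum_{l\le t}\big(x_{l,1}(C_k)+x_{l,2}(C_k)\big).$$
A profile $x_l$ chosen in phase $k'\le k$ depends only on $C_0,\dots,C_{k'}$ and the learner's randomness. Therefore
$$\mathbb E[x_{l,i}(C_k)^2]\le\mathbb E[x_{l,i}(C_k)]\le2^{k'-k}.$$
Minkowski's inequality gives
$$\sqrt{\mathbb E[\epsilon_t^2]}\le2uW\sum_{j\ge0}2^{-j/2}\le7uW.$$
Suppose that
$$400\,u^2W^2T_0\le T\epsilon^2.\tag{10}$$
By Markov's inequality, (1) then fails with probability at most $1/8$.

Given $C_0,\dots,C_{h-1}$, the action $a^*$ is uniform among eight actions. So $\mathbb E[\mu(x)]\ge7/8$ for every profile $x$ played by round $T_0$. If $T_0=T$, the same holds for the output.

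Now modify the estimator so that it is exact from the first round on which it would violate (1). The modified estimator always satisfies (1), and the run is unchanged with probability at least $7/8$. The profiles just listed therefore still satisfy $\mathbb E[\mu(x)]\ge3/4$.

**Part (a).** Take $u=U$ and $W=\lfloor(T\epsilon^2/(400hU^2))^{1/3}\rfloor\ge1$, so that (10) holds. Since $\mu$ is affine and nonnegative, the average iterate has expected exploitability at least $\frac34UT_0/T$. The inequality $\lfloor w\rfloor\ge w/2$ for $w\ge1$ gives the stated bound.

**Part (b).** Take $W=\lceil T/h\rceil\le2T/h$ and $u=\min\{U,h\epsilon/(40T)\}$. Then $T_0=T$ and (10) holds. The output has expected exploitability at least $3u/4$.

In each part, some fixed choice of the sets $C_k$ attains the bound on the expectation. ∎

### B.8 Unknown Error Level

We show that the second bound of Corollary 3 can be attained without knowing $\epsilon$, if $\epsilon$ is replaced by $U+\epsilon$ and the bound is multiplied by $O(\Lambda^{3/2})$.

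Let $k=\lceil\Lambda\rceil$, $T'=\lfloor T/(6k)\rfloor$ and $\epsilon'=\epsilon\sqrt{T/T'}$. We may assume that $T'$ is large enough for Theorem 2 and that $\epsilon'\le2^kU$, since otherwise the claimed bound is trivial.

Run the multiscale algorithm with horizon $T'$ for each guess $2U,4U,\dots,2^kU$, abandoning any run that needs more than $T'$ rounds. Regret accumulated in earlier runs cancels in (5). Any $T'$ rounds satisfy (1) with $\epsilon'$, so Theorem 2 applies to some guess in $[\epsilon',2(U+\epsilon')]$.

For each returned list $P$, apply (5) with $\ell=T'$, with $P^+$ equal to $\lceil T'/|P|\rceil$ copies of $P$, and with $P^-$ empty. This takes at most $5T'$ rounds. It estimates $\rho(P)$, and hence the exploitability of the average of $P$, within $\sqrt6\,\epsilon'/T'$.

Output the list with the smallest estimated exploitability. The procedure uses at most $6kT'\le T$ rounds, and the selection adds at most $2\sqrt6\,\epsilon'/T'$ to the exploitability. Since $T/T'=O(\Lambda)$, the claim follows. ∎
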